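# How Many Components Does a Monte Carlo Mixture Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance reweighting lets one Monte Carlo sample supply the likelihood for every replicate of a parametric bootstrap. Geyer (1991) proposed drawing this sample from a mixture of distributions in the model and left open how the number of components must grow with the number $d$ of parameters. We answer this to first order in the exponent, as $d\to\infty$, for exponential families whose cumulant function is nearly quadratic on complex balls of radius of order $\sqrt d$. A single sample needs $e^{d/2}$ points. With the usual mixture weights and accurate normalizing constants, $e^{\rho d}$ components lower the exponent $1/2$ to $\rho+e^{-2\rho}-1/2$, until the sample size reaches $2^{d/2}$ at $2^{d/2}$ components. These weights are known to be efficient in fixed dimension, but here they are exponentially wasteful. If the components are chosen at random, other explicit weights give a lower curve, which reaches $2^{d/2}$ points with only $(4/3)^{d/2}$ components. In the normal family, with components within $O(\sqrt d)$ of the fitted value, no nonnegative weights improve on this second curve. Both curves are attained with constants estimated by reverse logistic regression. The upper bounds assume independent draws. The lower bounds also cover stationary Markov chains, coupled or not.

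## 1 Introduction

Consider an exponential family with $d$ parameters, and take the fitted parameter value as the origin. If $P_0$ is the distribution of the canonical statistic there, the other distributions $P_\theta$ have densities

$$f_\theta(x)=e^{\theta\cdot x-\Lambda(\theta)},\qquad e^{\Lambda(\theta)}=z(\theta)=\int e^{\theta\cdot x}\,dP_0(x)$$

with respect to $P_0$. When $\Lambda$ is intractable, Monte Carlo maximum likelihood (Geyer and Thompson, 1992) replaces it by

$$\Lambda_N(\theta)=\log\sum_{i=1}^N v_i\,e^{\theta\cdot X_i}, \tag{1}$$

where $X_1,\ldots,X_N$ is a simulated "background" sample and the weights $v_i\ge0$ do not depend on $\theta$.

A replicate of the parametric bootstrap is a "foreground" point $X^*$ drawn from $P_0$. Its exact and Monte Carlo log likelihoods are

$$l(\theta)=\theta\cdot X^*-\Lambda(\theta),\qquad l_N(\theta)=\theta\cdot X^*-\Lambda_N(\theta).$$

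Let $\theta^*$ maximize $l$. One background sample is to serve all the replicates, so (1) must be good at a point $\theta^*$ that is unknown when the sample is drawn.

Geyer (1991) recommended taking $n_j$ points from each of $P_{\theta_1},\ldots,P_{\theta_m}$ and using the *mixture weights*

$$v_i=\Big(\sum_{j=1}^m n_j\,e^{\theta_j\cdot X_i+\hat\psi_j}\Big)^{-1}, \tag{2}$$

where $\hat\psi_j$ estimates $\psi_j=-\Lambda(\theta_j)$. His reverse logistic regression estimate solves

$$\sum_{i=1}^N v_i\,e^{\theta_j\cdot X_i+\hat\psi_j}=1,\qquad j=1,\ldots,m. \tag{3}$$

In a two-parameter Ising model the mixture handled replicates for which the single-sample estimate did not exist. He expected that more parameters would call for more components, but did not pursue the matter. How many are needed, and how much simulation do they save?

The optimality theory for (2) holds the components fixed. In that setting the weights are nonparametric maximum likelihood estimates and are asymptotically efficient (Vardi, 1985; Kong, McCullagh, Meng, Nicolae and Tan, 2003; Tan, 2004). With known constants they form the balance heuristic, which Veach and Guibas (1995) showed to be nearly the best unbiased way of combining the samples. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) prove consistency of a related likelihood estimate as the components become dense in a space of fixed dimension. Micaletto (2026) gives finite-sample bounds for (3), under a condition that forces $N$ to be at least of order $m^2$.

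For one target and one given importance distribution, Chatterjee and Diaconis (2018) showed that the required sample size is governed by the typical log density ratio. Cérou, Héas and Rousset (2022) use this to choose an importance distribution for a set of targets, with no constraint on the number of components. We shall use the truncation argument of Chatterjee and Diaconis. What remains is to optimize over all mixtures with $m$ components, to estimate the constants when $N$ is not much larger than $m$, and to ask whether (2) are the right weights. It turns out that they are not.

## 2 Components and Sample Size

A *design* is a list of components $\theta_j$ and sample sizes $n_j$. It may be random. Given the design, each $X_i$ has the distribution $P_{\theta_{j(i)}}$ of its component. Nothing is assumed about dependence unless we say so. A *scheme* is a design, its sample, and weights computed from them in any way, all independent of $X^*$.

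We consider one family and one scheme for each $d$. The sequence has *size* $(\rho,\alpha)$, where $\rho,\alpha\ge0$, if for large $d$

$$m\le e^{\rho d}\qquad\text{and}\qquad N\le e^{\alpha d}.$$

It is *consistent* if $l_N(\theta^*)-l(\theta^*)\to0$ in probability. It is *accurate* if, for some $c>0$ and with probability tending to one, $l_N$ has a unique maximizer $\hat\theta_N$ and

$$|\hat\theta_N-\theta^*|+|l_N(\theta^*)-l(\theta^*)|+|l_N(\hat\theta_N)-l(\theta^*)|\le e^{-cd}.$$

Our upper bounds give the stronger property, and our lower bounds exclude the weaker one. The error in the constants is denoted

$$\Delta=\max_j|\hat\psi_j-\psi_j|.$$

### 2.1 Regularity

Think of the canonical statistic as standardized to have mean zero and variance $I_d$ under $P_0$. Bootstrap estimates then lie at distance about $\sqrt d$ from the origin, and we impose a condition on that scale. The dot product is extended bilinearly to $\mathbb C^d$.

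**Condition A** *For each $R>0$ and all large $d$, the integral $z(\zeta)$ converges absolutely and is nonzero for $\zeta\in\mathbb C^d$ with $|\zeta|\le R\sqrt d$. Its analytic logarithm with $\Lambda(0)=0$ satisfies*

$$\sup_{|\zeta|\le R\sqrt d}\big|\Lambda(\zeta)-\tfrac12\,\zeta\cdot\zeta\big|=o(d).$$

Under this condition $\theta^*$ exists with probability tending to one (Lemma 1). The condition does not make simulation unnecessary, since it allows the quadratic approximation to the log likelihood to be in error by almost $d$.

### 2.2 Mixture Weights

Our designs are built from ladders. Let $L=\lceil2\sqrt d\,\rceil$. The *ladder* with top $u$, where $|u|\le2\sqrt d$, has rungs $ku/L$ for $k=0,\ldots,L$. A *ladder design* consists of $M$ ladders with $n$ points drawn at each rung, so that $m=M(L+1)$ and $N=mn$.

Since the densities are positive, (3) determines $\hat\psi$ up to an additive constant (Vardi, 1985; Geyer, 1991), and equal components receive equal values. We fix the constant by setting $\hat\psi_j=0$ at the origin.

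Define

$$g(b)=\tfrac12(\log2+b-1-\log b),\qquad 1\le b\le2,$$

which increases strictly from $\frac12\log2$ to $\frac12$, and put

$$\alpha_{\rm mix}(\rho)=g\big(\max\{1,\,2e^{-2\rho}\}\big). \tag{4}$$

This equals $\rho+e^{-2\rho}-\frac12$ for $\rho\le\frac12\log2$ and is constant thereafter.

**Theorem 1** *Suppose Condition A holds.*

*(i) If $\alpha>\alpha_{\rm mix}(\rho)$, there are nonrandom designs of size $(\rho,\alpha)$ for which independent draws, the weights (2), and reverse logistic regression give an accurate scheme, with $\Delta\to0$ in probability.*

*(ii) If $\alpha<\alpha_{\rm mix}(\rho)$, there is a $c>0$ such that every scheme of size $(\rho,\alpha)$ with the weights (2), whatever the estimates $\hat\psi_j$, satisfies*

$$\Pr\big\{\,l_N(\theta^*)-l(\theta^*)\ge cd-\Delta\,\big\}\to1.$$

All proofs are in the appendix.

Below the curve, either some constant or the bootstrapped log likelihood ratio is wrong by an amount of order $d$. Knowing the constants exactly does not help.

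### 2.3 Auxiliary Weights

Fix $b\in(1,2)$ and put $a=1-b/2$. Let $\pi$ be the $N(0,2aI_d)$ density and $q(\,\cdot\mid x)$ the $N(ax,abI_d)$ density. Their ratio is

$$K(u,x)=\frac{q(u\mid x)}{\pi(u)}=\Big(\frac2b\Big)^{d/2}\exp\Big\{\frac{|x|^2}4-\frac{|x-u|^2}{2b}\Big\}. \tag{5}$$

Draw $U_1,\ldots,U_M$ independently from $\pi$ and use them as the tops of a ladder design. If $|U_k|>2\sqrt d$, use the top $0$ instead and give all the points of that ladder weight zero. Estimate the constants by reverse logistic regression as before. A point $X_i$ drawn at a top $U_k$ now receives the weight

$$v_i=\frac{K(U_k,X_i)}{Mn\,e^{U_k\cdot X_i+\hat\psi_{j(i)}}}. \tag{6}$$

Points from lower rungs have weight zero and serve only to estimate the constants.

These are valid importance weights for any family. With the true constants, and apart from the truncation of the $U_k$, the expectation of $\sum_i v_ie^{\theta\cdot X_i}$ is

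$$\iint e^{\theta\cdot x}\,q(u\mid x)\,du\,dP_0(x)=z(\theta).$$

The device itself is familiar. The density $q$ is a backward kernel in the sense of Del Moral, Doucet and Jasra (2006), and weights of this form occur in continuous multiple importance sampling (West, Georgiev, Gruson and Hachisuka, 2020). The new point is that this choice of $\pi$ and $q$ beats (2) by an exponential factor. Put

$$\alpha_{\rm opt}(\rho)=g\big(\max\{1,\,4e^{-2\rho}-2\}\big). \tag{7}$$

Then $\alpha_{\rm opt}(\rho)<\alpha_{\rm mix}(\rho)$ for $0<\rho<\frac12\log2$.

**Theorem 2** *Suppose Condition A holds, $\rho>0$, and $\alpha>\alpha_{\rm opt}(\rho)$. Then $b$, $M$, and $n$ can be chosen so that the random ladder design has size $(\rho,\alpha)$ and, with independent draws and the weights (6), the scheme is accurate.*

Between the two curves, one and the same sample, with the same estimated constants, gives an error of order $d$ when weighted by (2) and an exponentially small error when weighted by (6). This does not contradict the optimality results cited above, because (6) is unbiased only on average over the random components.

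### 2.4 Arbitrary Weights

The curve (7) cannot be lowered under Condition A, even by weights that use full knowledge of the model.

**Theorem 3** *Let $P_\theta=N(\theta,I_d)$, and fix $R<\infty$. If a scheme of size $(\rho,\alpha)$, with all $|\theta_j|\le R\sqrt d$ and with any nonnegative weights, is consistent, then $\alpha\ge\alpha_{\rm opt}(\rho)$.*

*If instead the background consists of any $N\le e^{\alpha d}$ weighted points in the ball of radius $R\sqrt d$, chosen independently of $X^*$ but not necessarily drawn from the model, then consistency implies $\alpha\ge\frac12\log2$.*

## 3 Examples

The normal location family satisfies Condition A with no error. More generally, let the statistic be $r^{-1/2}(\xi_1+\cdots+\xi_r)$, where the $\xi_k$ are independent copies of a vector $\xi$ with mean zero and variance $I_d$. Suppose $E\exp(|y\cdot\xi|/B)\le2$ for all unit vectors $y$, with $B$ not depending on $d$. Taylor expansion gives $Ee^{\omega\cdot\xi}=1+\frac12\omega\cdot\omega+O(|\omega|^3)$ for small complex $\omega$. Hence

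$$\Lambda(\zeta)=\tfrac12\,\zeta\cdot\zeta+O\big(|\zeta|^3/\sqrt r\big)$$

when $|\zeta|/\sqrt r$ is small, and Condition A holds if $d=o(r)$. The distribution of $\xi$ may be discrete, and its coordinates may be dependent.

All these families share the two curves. The table gives the threshold value of $N^{1/d}$ as a function of $m^{1/d}$.

| $m^{1/d}$ | 1 | 1.05 | 1.1 | $\sqrt{4/3}$ | 1.3 | $\sqrt2$ |
|---|---|---|---|---|---|---|
| curve (4) | 1.649 | 1.577 | 1.525 | 1.483 | 1.425 | 1.414 |
| curve (7) | 1.649 | 1.517 | 1.442 | 1.414 | 1.414 | 1.414 |

Near $\rho=0$,

$$\alpha_{\rm mix}(\rho)=\tfrac12-\rho+O(\rho^2),\qquad \alpha_{\rm opt}(\rho)=\tfrac12-2\rho+O(\rho^2).$$

So on the exponential scale, $m$ components at first divide the total sample size by $m$ with the usual weights and by $m^2$ with the new ones.

### 3.1 A Single Sample

When $m=1$ and $\alpha<\frac12$, the failure takes the form seen in Figure 6 of Geyer (1991). This follows from a standard half-space argument, as in Dyer, Füredi and McDiarmid (1992). Given $X^*$,

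$$E_{\theta_1}e^{(\theta^*-\theta_1)\cdot(X-X^*)}=\frac{f_{\theta_1}(X^*)}{f_{\theta^*}(X^*)}.$$

The numerator has expectation one, and under Condition A the denominator is $e^{d/2+o_p(d)}$ by Lemma 1. By Markov's inequality, with probability tending to one $(\theta^*-\theta_1)\cdot(X_i-X^*)<0$ for all $i$, and then $l_N$ has no maximizer.

Thus for $\frac12\log2<\alpha<\frac12$ the single-sample estimate fails to exist for almost every replicate, while a mixture with the same number of points is accurate.

## 4 Discussion

There is an informal explanation of the two curves. The estimate $\theta^*$ has variance one per coordinate, and a draw from $P_{\theta^*}$ has variance two. The mutual information between them is $\frac d2\log2$, so $2^{d/2}$ well-placed points are needed, as in the approximation of channel outputs (Han and Verdú, 1993). If these points must lie at squared distance $bd$ from their components, only a fraction $e^{-d(b-1-\log b)/2}$ of the draws qualify. This gives $g(b)$.

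The weights determine $b$. The mixture weights estimate the integral over the region that the sample covers. The components must therefore cover the draws from $P_{\theta^*}$, which gives $e^{-2\rho}=b/2$. The weights (6) treat the covered region as itself a random sample and correct for the chance of being covered. The components then need only describe $\theta^*$, which gives $e^{-2\rho}=(2+b)/4$. The proof of Theorem 2 has one condition on $M$ and another on $Mn$, like the soft covering lemma for superposition codes (Cuff, 2013).

Both of Geyer's expectations are confirmed. Mixtures work where single samples fail outright, and the number of components must grow with the dimension. In the settings of Theorems 1 and 3 it must grow exponentially before the exponent of the sample size improves at all. The unknown constants, which were the original obstacle to using mixtures, cost nothing on this scale.

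The results have limits. They determine exponents only, and they count draws rather than arithmetic. They concern a background sample prepared before the replicates are seen, so they do not apply to simulating afresh for each replicate. The lower bounds in Theorems 1 and 3 concern the value of the log likelihood rather than the location of its maximum, and Theorem 3 is proved only for the normal family. Finally, Condition A does not describe a random field near a phase transition, where the curves may well be different.

## A Proofs

Throughout, statements are for all large $d$, and $c$ denotes a positive constant, free of $d$, that may change from line to line. The $o(d)$ terms are uniform over vectors of length $O(\sqrt d)$. We write $\tau=\nabla\Lambda$, and $Z$ is a $N(0,I_d)$ vector.

The first lemma transfers the facts we need from the normal family. The second controls the constants, and the third passes from integrals to maximizers.

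**Lemma 1** *Assume Condition A and fix $R\ge1$. Statements (a)–(c) hold uniformly in $|\theta|\le R\sqrt d$.*

*(a) $|\tau(\theta)-\theta|=o(\sqrt d)$ and $\|\nabla^2\Lambda(\theta)-I_d\|=o(1)$.*

*(b) For $|y|\le R\sqrt d$ and $0\le\kappa\le1$,*

$$E_\theta\,e^{y\cdot X-\kappa|X|^2/2}\le(1+\kappa)^{-d/2}\exp\Big\{\frac{|\theta+y|^2}{2(1+\kappa)}-\frac{|\theta|^2}2+o(d)\Big\}. \tag{8}$$

*Without the $o(d)$ term, the right side is the expectation under $N(\theta,I_d)$.*

*(c) For fixed $\eta\in(0,1)$, the set*

$$T_\theta=\big\{x:\ \big||x-\theta|^2-d\big|\le\eta d,\ \ |\theta\cdot(x-\theta)|\le\eta d\big\}$$

*has $P_\theta(T_\theta)\ge1-e^{-cd}$.*

*(d) If $|x|\le2\sqrt d$ and $|\theta|\ge5\sqrt d$, then $f_\theta(x)<1$. If $|X^*|\le2\sqrt d$, then $\theta^*$ exists, $\tau(\theta^*)=X^*$, and $|\theta^*-X^*|=o(\sqrt d)$.*

**Proof.** (a) For a real unit vector $y$, apply Cauchy's estimates to $\Lambda(\zeta)-\frac12\zeta\cdot\zeta$ on the disc $\zeta=\theta+sy$, $|s|\le\sqrt d$.

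(b) With $t=(\theta+y)/(1+\kappa)$,

$$(\theta+y)\cdot x-\tfrac\kappa2|x|^2=t\cdot x-\tfrac\kappa2|x-t|^2+\tfrac\kappa2|t|^2.$$

Since $e^{-\kappa|x-t|^2/2}=Ee^{i\sqrt\kappa Z\cdot(x-t)}$, the left side of (8) is at most

$$e^{\kappa|t|^2/2-\Lambda(\theta)}\,E|z(t+i\sqrt\kappa Z)|.$$

When $|Z|\le3\sqrt d$, the modulus is $e^{|t|^2/2-\kappa|Z|^2/2+o(d)}$. Otherwise it is at most $z(t)$. Now use $Ee^{-\kappa|Z|^2/2}=(1+\kappa)^{-d/2}$ and $\Pr(|Z|>3\sqrt d)\le2^{-d/2}$.

(c) Let $V=X-\theta$. For $|y|=O(\sqrt d)$ we have $E_\theta e^{y\cdot V}=e^{|y|^2/2+o(d)}$. Markov's inequality with $y=\pm\eta\theta/R^2$ bounds the tails of $\theta\cdot V$.

Taking $\kappa=\eta$ and $y=\eta\theta$ in (8) gives $E_\theta e^{-\eta|V|^2/2}\le(1+\eta)^{-d/2}e^{o(d)}$. This bounds the lower tail of $|V|^2$, because $\log(1+\eta)>\eta(1-\eta)$.

For the upper tail, put $\kappa=\eta/(1+\eta)$ and

$$\Psi(y)=E\big[e^{\sqrt\kappa Z\cdot y};\ |Z|\le2\sqrt d\,\big].$$

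This function is convex and rotation invariant, hence nondecreasing in $|y|$. When $|y|^2=(1+\eta)d$,

$$\Psi(y)=e^{\eta d/2}\Pr\big(|Z+\sqrt\kappa\,y|\le2\sqrt d\big)\ge\tfrac12e^{\eta d/2}.$$

On the other hand, $E_\theta\Psi(V)\le e^{o(d)}Ee^{\kappa|Z|^2/2}=e^{o(d)}(1+\eta)^{d/2}$. Markov's inequality completes the argument.

(d) The concave function $\theta\mapsto\log f_\theta(x)$ is zero at the origin and is at most $10d-\frac{25}2d+o(d)<0$ on the sphere of radius $5\sqrt d$. So it is negative outside that sphere and has its maximum inside. The rest follows from (a). ∎

From here on $\eta\le\frac14$ is fixed, $T=T_{\theta^*}$, and $G$ is the event $\big||X^*|^2-d\big|\le\eta d/2$. By Lemma 1, $\Pr(G)\to1$. On $G$ we have $\big||\theta^*|^2-d\big|\le\eta d$, and

$$\big||x|^2-2d\big|\le4\eta d,\qquad\big|\log f_{\theta^*}(x)-\tfrac d2\big|\le2\eta d,\qquad x\in T. \tag{9}$$

**Lemma 2** *Assume Condition A. In a ladder design with independent draws, $\log M=O(d)$, and $n\ge e^{cd}$, reverse logistic regression satisfies $\Pr(\Delta\le n^{-1/4})\to1$, uniformly in the tops.*

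**Proof.** Write $f_j$ for $f_{\theta_j}$, and set

$$p_{ij}=\frac{f_j(X_i)}{\sum_kf_k(X_i)},\qquad S_j=\sum_ip_{ij},\qquad Q_{jk}=\frac1{S_j}\sum_ip_{ij}p_{ik}.$$

Then $Q$ is a transition matrix, self-adjoint and positive semidefinite on $\ell^2(S)$.

Write $j\sim k$ for consecutive rungs of a ladder. These are at most one unit apart, and $\nabla^2\Lambda\le2I_d$ between them. Hence $\int\sqrt{f_jf_k}\,dP_0\ge e^{-1/4}$, and by the Cauchy–Schwarz inequality $\int\min(f_j,f_k)\,dP_0\ge\frac12e^{-1/2}>0.3$.

Both $S_j$ and $\sum_i\min(p_{ij},p_{ik})$ are sums of independent variables with values in $[0,1]$. Their means are $n$ and $n\int\min(f_j,f_k)\,dP_0$. Let $\epsilon=n^{-1/3}$. By Chernoff's bound, except with probability $3me^{-\epsilon^2n/3}\to0$,

$$|S_j-n|\le\epsilon n\ \text{ for all }j,\qquad\sum_i\min(p_{ij},p_{ik})\ge\frac n4\ \text{ for all }j\sim k. \tag{10}$$

The rest of the argument is deterministic and assumes (10).

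We first show that a Markov chain with matrix $Q$ soon reaches a bottom rung. Let $y\in\mathbb R^m$ vanish on the bottom rungs, and put $\bar y_i=\sum_jp_{ij}y_j$. Each rung has at most two neighbors, so summing over unordered pairs,

$$\sum_{j\sim k}\min(p_{ij},p_{ik})(y_j-y_k)^2\le4\sum_jp_{ij}(y_j-\bar y_i)^2.$$

Sum this over $i$, use (10), and apply the Cauchy–Schwarz inequality along each ladder. The result is

$$\sum_jS_jy_j^2\le2nL^2\sum_{j\sim k}(y_j-y_k)^2\le32L^2\sum_jS_jy_j\,(y-Qy)_j.$$

So $Q$, killed on the bottom rungs, has norm at most $1-1/(32L^2)$ on $\ell^2(S)$. Let $\sigma$ be the hitting time of the bottom rungs. Since $\sum_kS_k=mn$ and $S_j\ge n/2$, from any starting rung

$$\Pr(\sigma>t)\le\sqrt{2m}\;e^{-t/(32L^2)}.$$

This is at most $\epsilon$ for $t=\lceil32L^2\log(\sqrt{2m}/\epsilon)\rceil$.

Now let $\delta_j=\hat\psi_j-\psi_j$. Equation (3) reads

$$ne^{-\delta_j}=\sum_i\frac{p_{ij}}{\sum_kp_{ik}e^{\delta_k}}.$$

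By Jensen's inequality in $k$, the right side is at most $S_j(Qe^{-\delta})_j$. By Jensen's inequality in $i$, it is at least $S_j/(Qe^{\delta})_j$. With (10), this shows that both $y=e^\delta$ and $y=e^{-\delta}$ satisfy $Qy\ge(1-\epsilon)y$. Both equal one on the bottom rungs. Optional stopping at $\min(\sigma,t)$ gives

$$\max_jy_j\le(1-\epsilon)^{-t}\big(1+\epsilon\max_jy_j\big).$$

Since $t=O(\log^2n)$, it follows that $e^\Delta\le\{1-(t+1)\epsilon\}^{-1}$ and $\Delta\le n^{-1/4}$. ∎

Let $v_i^\circ$ be the weights (2) or (6) computed with the true constants, so that $e^{-\Delta}v_i^\circ\le v_i\le e^\Delta v_i^\circ$. Put $w_i=v_i^\circ f_{\theta^*}(X_i)$, and let $\|\varphi\|$ be the norm in $L^2(P_{\theta^*})$.

**Lemma 3** *Assume Condition A. Suppose $\Pr(\Delta\le e^{-cd})\to1$ and, on $G$, for all $\varphi\in L^2(P_{\theta^*})$,*

$$E\Big[\,\Big|\sum_iw_i\varphi(X_i)-E_{\theta^*}\varphi\Big|\ \Big|\ X^*\Big]\le e^{-cd}\|\varphi\|. \tag{11}$$

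*Then the scheme is accurate.*

**Proof.** Work on $G$, and let $V=X-X^*$. Under $P_{\theta^*}$ it has mean zero and variance $I_d+o(1)$ in operator norm. By Lemma 1(a), its projections on unit vectors have uniformly bounded exponential moments. Also $\Pr(|V|>d)\le2/d$. Hence $E_{\theta^*}[VV';|V|\le d]=I_d+o(1)$.

Apply (11) to the function $1$, to $|V|$, to the coordinates of $V$, and to the entries of $VV'1\{|V|\le d\}$. These are $O(d^2)$ functions of norm at most $d^2$. Put $V_i=X_i-X^*$, $\hat w_i=v_if_{\theta^*}(X_i)$, and

$$F(y)=\sum_i\hat w_ie^{y\cdot V_i},\qquad\text{so that}\qquad l_N(\theta^*+y)=l(\theta^*)-\log F(y).$$

Let $\epsilon=e^{-cd/3}$, with the $c$ of the hypotheses. By Markov's inequality and the bound on $\Delta$, with probability tending to one

$$|F(0)-1|\le\epsilon,\qquad|\nabla F(0)|\le\epsilon,\qquad\sum_{|V_i|\le d}\hat w_iV_iV_i'\ge\tfrac12I_d.$$

In particular $F$ is strictly convex. Since $e^s\ge1+s+\frac13s^2\,1\{|s|\le1\}$,

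$$F(y)\ge F(0)-\epsilon|y|+\tfrac16|y|^2,\qquad|y|\le1/d.$$

Thus $F>F(0)$ on the sphere of radius $7\epsilon$. Its unique minimizer lies inside that sphere, and the minimum is between $F(0)-7\epsilon^2$ and $F(0)$. ∎

**Proof of Theorem 1(i).** For the weights (2), $E\big[\sum_iw_i\varphi(X_i)\mid X^*\big]=E_{\theta^*}\varphi$. Suppose that on $G$

$$w_i\le e^{-cd}\quad\text{whenever }X_i\in T. \tag{12}$$

By independence, $\sum_iw_i(\varphi1_T)(X_i)$ then has conditional variance at most $e^{-cd}\|\varphi\|^2$. The complement of $T$ contributes at most $2P_{\theta^*}(T^c)^{1/2}\|\varphi\|$ to the left side of (11). So (12) implies (11), and it suffices to verify (12) and bound $\Delta$.

If $\rho=0$, take $\lfloor e^{\alpha d}\rfloor$ points from $P_0$. Then $\Delta=0$, and (12) follows from (9) for small $\eta$.

If $\rho>0$, choose $b\in(1,2)$ with $g(b)<\alpha$ and $\rho_1=\frac12\log(2/b)<\rho$. Let $a=1-b/2$. The sphere covering theorem (Rogers, 1963; Wyner, 1967) provides

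$$M=(1-a)^{-d/2}e^{o(d)}=e^{\rho_1d+o(d)}$$

unit vectors such that every unit vector has inner product at least $\sqrt a$ with one of them. Scale them to length $\sqrt{2ad}$ and use them as tops, with $n=\lfloor e^{\alpha d}/\{M(L+1)\}\rfloor$. The design has size $(\rho,\alpha)$. Since $\alpha>g(b)=\rho_1+(b-1)/2$, the number $n$ grows exponentially and Lemma 2 applies.

For $x\in T$, some top $u$ has $u\cdot x\ge a\sqrt{2d}\,|x|\ge2ad(1-2\eta)$, by (9). For this top, $\log f_u(x)\ge(a-3\eta)d$. Keeping only its term in (2), we find for $X_i\in T$

$$w_i\le n^{-1}e^{(1/2-a+5\eta)d}=e^{(g(b)-\alpha+5\eta)d+o(d)}.$$

This gives (12) for small $\eta$. ∎

**Proof of Theorem 1(ii).** Condition on the design. All the bounds below are uniform in it. Set

$$\bar\rho=\min\{\rho,\tfrac12\log2\},\qquad b=2e^{-2\bar\rho},\qquad\lambda=1/b,\qquad\kappa=\lambda-\tfrac12,$$

and $\eta=(g(b)-\alpha)/12$. Let $\nu_j=n_j/N$ and $f_{\rm mix}=\sum_j\nu_jf_{\theta_j}$, and define

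$$A=\{x:\ f_{\theta^*}(x)\le e^{(\alpha+\eta)d}f_{\rm mix}(x)\}.$$

Let $Y$ have distribution $P_{\theta^*}$ given $X^*$. We show that the background sample lies in $A$ while $Y$ almost never does.

Fix $|y|\le5\sqrt d$ and put $\kappa'=\kappa/(1+\kappa)$. On $G$, by (8),

$$E\big[f_y(Y)^\lambda e^{-\kappa|Y|^2/2}\mid X^*\big]\le(1+\kappa)^{-d/2}\exp\Big\{-\frac{\lambda|y|^2}2+\frac{\lambda^2|y|^2}{2(1+\kappa)}+\frac{\lambda\,y\cdot\theta^*}{1+\kappa}-\frac{\kappa'|\theta^*|^2}2+o(d)\Big\}.$$

By Lemma 1(d), $\theta^*$ may be replaced by $X^*$ on the right. Take expectations, using (8) again with $\theta=0$ and $\kappa'$ in place of $\kappa$. Since $(1+\kappa)(1+\kappa')=1+2\kappa=2\lambda$, the coefficient of $|y|^2$ becomes $-\lambda/2+\lambda^2/(1+2\kappa)=0$. Hence

$$E\big[f_y(Y)^\lambda e^{-\kappa|Y|^2/2};\,G\big]\le(2\lambda)^{-d/2}e^{o(d)}=e^{-\bar\rho d+o(d)}.$$

Let $f_{\rm near}$ be the part of $f_{\rm mix}$ coming from components with $|\theta_j|\le5\sqrt d$. As $\lambda\le1$, the $\lambda$th power of a sum is at most the sum of the $\lambda$th powers. Also $\sum_j\nu_j^\lambda\le m^{1-\lambda}\le e^{(1-\lambda)\bar\rho d}$, where the last step uses $\lambda=1$ when $\rho>\bar\rho$. Therefore

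$$E\big[f_{\rm near}(Y)^\lambda e^{-\kappa|Y|^2/2};\,G\big]\le e^{-\lambda\bar\rho d+o(d)}. \tag{13}$$

Put $s=\frac12-g(b)\ge0$, and note that $\lambda s-\kappa=-\lambda\bar\rho$. Suppose $G$ occurs and $x\in A\cap T$. Then (9) gives $f_{\rm mix}(x)\ge e^{(s+9\eta)d}$. By Lemma 1(d), $f_{\rm near}(x)\ge f_{\rm mix}(x)-1\ge e^{(s+8\eta)d}$. Using (9) again, with $\kappa\le\frac12\le\lambda$,

$$f_{\rm near}(x)^\lambda e^{-\kappa|x|^2/2}\ge e^{\{\lambda(s+8\eta)-\kappa(1+2\eta)\}d}\ge e^{(3\eta-\lambda\bar\rho)d}.$$

Markov's inequality applied to (13), together with Lemma 1(c), now gives

$$E\Big[\sum_iw_i1_A(X_i);\,G\Big]=\Pr(G,\ Y\in A)\le e^{-2cd}$$

for some $c>0$. On the other hand, given $X^*$, the chance that some $X_i$ is outside $A$ is at most

$$N\int_{A^c}f_{\rm mix}\,dP_0\le Ne^{-(\alpha+\eta)d}\le e^{-\eta d}.$$

So $\sum_iw_i\le e^{-cd}$ with probability tending to one. Finally, $l_N(\theta^*)-l(\theta^*)\ge-\log\sum_iw_i-\Delta$. Only the marginal distributions of the $X_i$ have been used. ∎

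**Proof of Theorem 2.** Choose $b\in(1,2)$ with $g(b)<\alpha$ and

$$\rho_2=\tfrac12\log\frac4{2+b}<\rho.$$

Choose $\rho'$ with $\rho_2<\rho'<\min\{\rho,\frac12\log2\}$. Take $M=\lceil e^{\rho'd}\rceil$ and $n=\lfloor e^{\alpha d}/\{M(L+1)\}\rfloor$. The design has size $(\rho,\alpha)$, and $Mn=e^{\alpha d+o(d)}$. Since $\alpha>\rho'$, Lemma 2 applies conditionally on the tops. It remains to prove (11).

Condition on a value of $X^*$ in $G$, and write $\theta$ for $\theta^*$. Let $\Pi$ be the distribution of $(U,X)$, where $X$ has distribution $P_\theta$ and $U=aX+\sqrt{ab}\,Z$, with $Z$ independent of $X$. Let $A$ be the set of pairs $(u,x)$ for which $x\in T$ and the corresponding value of $Z$ satisfies

$$\big||Z|^2-d\big|\le\eta d,\qquad|Z\cdot\theta|\le\eta d,\qquad|Z\cdot(x-\theta)|\le\eta d.$$

Then $\Pi(A^c)\le e^{-cd}$. On $A$, the Gram matrix of $\theta$, $x-\theta$, and $Z$ is within $\eta d$ of $dI_3$ in every entry. So, with constants depending only on $b$,

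$$|u|^2=2ad+O(\eta d),\quad|x-u|^2=bd+O(\eta d),\quad|u-a\theta|^2=a(a+b)d+O(\eta d). \tag{14}$$

In particular $|u|\le2\sqrt d$ on $A$ if $\eta$ is small.

The nonzero $w_i$ equal $\omega(U_k,X_i)/(Mn)$, where

$$\omega(u,x)=\frac{f_\theta(x)K(u,x)}{f_u(x)}.$$

On $\{|u|\le2\sqrt d\}$, this is the density of $\Pi$ with respect to the distribution of a top and a point drawn there. We need two bounds.

First, $\log f_u(x)=\frac12|x|^2-\frac12|x-u|^2+o(d)$. With (5), (9), and (14), this gives

$$\sup_A\omega\le e^{g(b)d+O(\eta d)}. \tag{15}$$

Second, let $h(u)=E_\theta[K(u,X)1_A(u,X)]$. Drop the indicator and apply (8) with $y=u/b$ and $\kappa=1/b-\frac12$. This bounds $h(u)$ by $e^{o(d)}$ times the expectation of $K(u,X)$ under $N(\theta,I_d)$. That expectation is the $N(a\theta,a(a+b)I_d)$ density at $u$ divided by $\pi(u)$, namely

$$\Big(\frac4{2+b}\Big)^{d/2}\exp\Big\{\frac{|u|^2}{4a}-\frac{|u-a\theta|^2}{2a(a+b)}\Big\}.$$

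Now $h(u)=0$ unless $u$ satisfies the first and third relations in (14). Hence

$$\sup_uh(u)\le e^{\rho_2d+O(\eta d)}. \tag{16}$$

Let $W$ be the part of $\sum_iw_i\varphi(X_i)$ coming from pairs in $A$. Its mean is $E_\Pi[\varphi;A]$. Conditioning on the tops and using the independence of the draws,

$$\operatorname{Var}W\le\frac{E_\Pi[\omega\varphi^2;A]}{Mn}+\frac1M\int\big(E_\theta[K(u,X)\varphi(X)1_A(u,X)]\big)^2\pi(u)\,du.$$

By the Cauchy–Schwarz inequality, the square is at most $h(u)E_\theta[K(u,X)\varphi(X)^2]$. Since $\int K(u,x)\pi(u)\,du=1$,

$$\operatorname{Var}W\le\Big(\frac{\sup_A\omega}{Mn}+\frac{\sup h}M\Big)\|\varphi\|^2.$$

By (15) and (16), the factor in parentheses is exponentially small for small $\eta$. The pairs outside $A$ contribute at most $2\Pi(A^c)^{1/2}\|\varphi\|$ to the left side of (11). So (11) holds, and Lemma 3 applies. ∎

**Proof of Theorem 3.** Let $\mathcal S$ denote the design, the sample, and the weights. By consistency, we may alter the weights on an event of vanishing probability so that they are never all zero. Here $\theta^*=X^*$. We write it as $\theta$, a $N(0,I_d)$ vector independent of $\mathcal S$. Put

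$$\mathcal E(\theta)=\Lambda_N(\theta)-\tfrac12|\theta|^2,$$

so that consistency says $\mathcal E(\theta)\to0$ in probability.

We first show that the gradient of $\mathcal E$ is small. Fix $s>0$ and let $\theta'=\theta+sZ/\sqrt d$, with $Z$ independent of everything else. The distributions of $\theta'$ and $\theta$ differ by $o(1)$ in total variation, so $\mathcal E(\theta')\to0$ in probability too. Convexity of $\Lambda_N$ gives

$$\mathcal E(\theta')-\mathcal E(\theta)\ge\frac s{\sqrt d}\,\nabla\mathcal E(\theta)\cdot Z-\frac{s^2|Z|^2}{2d}.$$

If $|\nabla\mathcal E(\theta)|\ge2s\sqrt d$, the right side is at least $s^2$ with conditional probability at least $\Pr(Z_1\ge1)-o(1)$. It follows that $|\nabla\mathcal E(\theta)|/\sqrt d\to0$ in probability.

Let $\xi_i=X_i-\theta_{j(i)}$, which is standard normal given the design. Since $\nabla\Lambda_N$ is an average of the $X_i$,

$$|\nabla\mathcal E(\theta)|\le|\theta|+R\sqrt d+\max_i|\xi_i|.$$

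Also $\Pr(\max_i|\xi_i|^2>td)\le e^{\alpha d}2^{d/2}e^{-td/4}$. So $|\nabla\mathcal E(\theta)|^2/d$ is uniformly integrable, and

$$\epsilon_d^2=\frac1d\,E|\nabla\mathcal E(\theta)|^2\to0.$$

Given $\theta$ and $\mathcal S$, draw an index $I$ with probabilities $v_ie^{\theta\cdot X_i-\Lambda_N(\theta)}$. Let $J=j(I)$ be its component, and set

$$\mu=E(\theta\mid I,\mathcal S),\qquad D=\frac1d\,E|\theta-\mu|^2\le1,\qquad b_d=\frac1d\,E|\xi_I|^2.$$

The logarithm of the conditional density of $\theta$ given $(I,\mathcal S)$ has gradient $X_I-2\theta-\nabla\mathcal E(\theta)$, and this density has normal tails. Integrate by parts, first against a constant vector and then against $\theta-\mu$. This gives

$$X_I=2\mu+E\big(\nabla\mathcal E(\theta)\mid I,\mathcal S\big),\qquad d=2dD+E\big[(\theta-\mu)\cdot\nabla\mathcal E(\theta)\big].$$

The second identity shows that $|2D-1|\le\epsilon_d$. The first shows that

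$$\frac1d\,E\big|\theta-\tfrac12\theta_J\big|^2=D+\frac1d\,E\big|\mu-\tfrac12\theta_J\big|^2\le D+\tfrac14\big(\sqrt{b_d}+\epsilon_d\big)^2. \tag{17}$$

We use the normal rate-distortion bound (Cover and Thomas, 2006, Chapter 10) in the following form, with $H$ denoting entropy. If $\theta$ is $N(0,I_d)$ and independent of $\mathcal S$, and $\tilde\theta$ is a function of $\mathcal S$ and a discrete variable $W$, then

$$E|\theta-\tilde\theta|^2\ge d\,e^{-2H(W\mid\mathcal S)/d}.$$

Take first $W=I$ and $\tilde\theta=\mu$. Then take $W=J$ and $\tilde\theta=\theta_J/2$, and use (17) and $H(J\mid\mathcal S)\le\rho d$. The results are

$$H(I\mid\mathcal S)\ge\tfrac d2\log2-o(d),\qquad\liminf b_d\ge4e^{-2\rho}-2. \tag{18}$$

For any probabilities $p_i$ and real numbers $y_i$, Jensen's inequality gives $\sum_ip_i(y_i-\log p_i)\le\log\sum_ie^{y_i}$. Apply this to the distribution of $I$ given $\mathcal S$, with $y_i=t|\xi_i|^2/2$ and $0\le t<1$. Taking expectations,

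$$H(I\mid\mathcal S)+\tfrac12tb_dd\le\log E\sum_ie^{t|\xi_i|^2/2}\le\alpha d-\tfrac d2\log(1-t).$$

Let $b=\max\{1,4e^{-2\rho}-2\}$ and $t=1-1/b$. With (18), this yields $\alpha\ge g(b)=\alpha_{\rm opt}(\rho)$.

For arbitrary points in the ball of radius $R\sqrt d$, uniform integrability is immediate, and the first inequality in (18) is proved without change. Since $H(I\mid\mathcal S)\le\alpha d$, it gives $\alpha\ge\frac12\log2$. ∎
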